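# The Trade-off Between Communications per Iteration and Total Communication in Constant-Coefficient Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much total communication a decentralized method can save by communicating more within each iteration. We study convex composite problems whose KKT set is a polyhedron and whose KKT mapping is metrically subregular with an unknown modulus $c\le\bar c$. We consider linear proximal methods with constant coefficients, shared by all agents, that broadcast $K$ vectors per iteration. A method has overhead $R$ if it asymptotically needs at most $Rc$ broadcasts per agent to reduce the error by a factor $e$. We prove that the best overhead is $\bar c^{\,1/(4K-2)}$, up to factors polynomial in $K$ and $\log\bar c$. Passing from one communication to two therefore lowers it from $\bar c^{1/2}$ to $\bar c^{1/6}$. The upper bound is attained by a new linearized ADMM that needs no restarts. The lower bound allows any finite memory, any number of proximal steps, and exact averaging of every message.

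## 1 Introduction

In decentralized optimization, agents minimize a sum of private functions by exchanging vectors with their neighbors. Most algorithms repeat one fixed iteration consisting of local steps and a single exchange. Such algorithms are convenient because they need no global norms, stopping tests or coordinated restarts.

Huang, Wang, Liu, Lan and Wu [1] questioned the single exchange. Their method, DS-ADMM, builds two rounds of two vectors into every iteration, and in their experiments it uses fewer rounds in total than its competitors. They suggested that mixing the same message repeatedly cannot have this effect. They also pointed to a trade-off between communication per iteration and convergence speed, but their analysis does not quantify it. Under metric subregularity, their iteration bound is quadratic in the modulus of their KKT mapping.

We determine this trade-off for constant-coefficient methods. The benchmark is a cost linear in the modulus $c$, as achieved by tuned restarts [9]. The difficulty is that $c$ depends jointly on the data of all agents and is rarely known. We therefore require a single set of coefficients to serve every $c\le\bar c$, and we measure the overhead relative to the benchmark.

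Our results are the following. All linear rates are asymptotic.

- We introduce **Ladder ADMM**, which broadcasts $K$ vectors per iteration and converges whenever a KKT point exists. If the KKT set is a polyhedron and the modulus is $c\le\bar c$, it needs $K^{O(1)}\,\bar c^{\,1/(4K-2)}\,c$ broadcasts per factor $e$ of accuracy. This covers Lasso, support vector machines and linear programs, including instances with non-unique solutions.
- We prove a matching lower bound, up to $K^{O(1)}\log^{3/2}\bar c$, for all constant-coefficient methods in the class of Definition 2. Each additional message strictly improves the exponent: $1/2,\ 1/6,\ 1/10,\dots$
- The lower bound holds even when every message is averaged exactly. Hence multi-consensus cannot improve the worst-case exponent, whereas distinct messages do.

### 1.1 Related Work

**Decentralized optimization and multi-communication.** PG-EXTRA [2], NIDS [3] and DS-ADMM [1] are constant-coefficient methods for composite problems. A recent linear-rate analysis for nonsmooth problems is [4]. Repeated mixing is studied in [5, 6]. The optimal rates of [7] concern smooth strongly convex problems with known constants. None of these works gives a lower bound in terms of the number of messages per iteration.

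**Acceleration under error bounds.** Quadratic dependence on the modulus is tight for the proximal point method [8]. Restarts give linear dependence for sharp primal-dual problems [9]. Unknown constants can be handled by a geometric grid of restart schedules [10] or by parallel copies with adaptive tests [11]. These are the closest upper bounds. We borrow their idea of covering an unknown scale by a geometric grid, but they do not run one short constant iteration. A single averaged copy of the variables is used for stabilization in [12, 13]. Our discretization is the standard primal-dual one [14, 15]. Our proof that partial damping forces full decay is in the spirit of hypocoercivity [16].

**Lower bounds for fixed iterations.** Root bounds for stationary methods, and the cost of an unknown strong convexity constant, are studied in [17, 18]. Complex analysis was used to handle arbitrary memory in [19]. Our argument also uses a lemma of Landau [20, §3.9] and a counting principle familiar from rational approximation of the square root [21].

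## 2 Preliminaries

### 2.1 Problem Setup

A network of $n$ agents solves
$$\min_{\mathsf x\in\mathbb R^d}\ \sum_{i=1}^n\big[f_i(\mathsf x)+g_i(\mathsf x)\big].\tag{1}$$
The functions are proper, closed and convex. Agent $i$ can evaluate the proximal operators of $f_i$ and $g_i$. The mixing matrix $W$ is symmetric and doubly stochastic, and its graph is connected.

Put $L=\frac12(I-W)\otimes I_d$. For $x=(u,v)\in\mathcal X=\mathbb R^{nd}\times\mathbb R^{nd}$, let
$$\Phi(x)=\sum_i\big[f_i(u_i)+g_i(v_i)\big],\qquad Ux=\tfrac12\big(u-v,\ L^{1/2}u\big).$$
Then $\|U\|\le1$, and (1) amounts to minimizing $\Phi$ subject to $Ux=0$.

### 2.2 Metric Subregularity

With $\mathcal Y=\operatorname{range}U$, the KKT mapping on $\mathcal X\times\mathcal Y$ and its zero set are
$$T(x,y)=\big(\partial\Phi(x)+U^\top y,\ -Ux\big),\qquad \Omega^*=T^{-1}(0).$$

**Definition 1.** Let $c\ge1$. An instance is *$c$-regular* if $\Omega^*$ is a nonempty polyhedron and every point of $\Omega^*$ has a neighborhood on which
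$$\operatorname{dist}(\theta,\Omega^*)\le c\,\operatorname{dist}(0,T(\theta)).\tag{2}$$

If all $f_i,g_i$ are piecewise linear-quadratic and $\Omega^*\neq\emptyset$, the instance is $c$-regular for some $c$. Indeed, $T^{-1}$ is then a polyhedral multifunction, and such maps are locally upper Lipschitz [22].

### 2.3 Constant-Coefficient Methods

**Definition 2.** In a *$K$-communication method*, each agent stores finitely many vectors of $\mathbb R^d$, initially zero. An iteration is a fixed finite list of instructions, identical for all agents, of three kinds:

1. form a linear combination of stored vectors, with constant scalar coefficients;
2. apply $\operatorname{Prox}_{\eta f_i}$ or $\operatorname{Prox}_{\eta g_i}$ to a stored vector, with a constant $\eta>0$;
3. broadcast a stored vector $\xi_i$ and receive $\sum_jW_{ij}\xi_j$.

Exactly $K$ instructions are of the third kind. The list and its constants may depend on $n,d,W$ and $\bar c$, but not on the functions. Two stored vectors $(\mathsf x_i^t,\mathsf s_i^t)$ are the primal and dual outputs.

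The $K$ broadcasts may be simultaneous or consecutive. DS-ADMM has $K=4$. A schedule with periodic coefficients is included by treating one period as an iteration.

Let $\mathcal S$ be the set of $(\mathsf x_i,\mathsf s_i)_{i\le n}$ such that all $\mathsf x_i$ are equal, $\mathsf s_i\in\partial f_i(\mathsf x_i)+\partial g_i(\mathsf x_i)$, and $\sum_i\mathsf s_i=0$. The *rate* of a method on an instance is
$$r=\liminf_{t\to\infty}\ -\tfrac1t\log\operatorname{dist}\big((\mathsf x^t,\mathsf s^t),\mathcal S\big).$$
Its *communication cost* is $K/r$, or $\infty$ if $r\le 0$.

**Definition 3.** A method has *overhead $R\ge1$ up to $\bar c$* if its cost is at most $Rc$ on every $c$-regular instance, for every $c\in[1,\bar c]$. We write $R_K(\bar c)$ for the infimum of the overheads of $K$-communication methods.

## 3 Method

### 3.1 A Ladder of Primal and Dual Estimates

We keep $2K+1$ estimates $z=(z_0,\dots,z_{2K})$, arranged along a path. Even entries lie in $\mathcal X$ and odd entries lie in $\mathcal Y$. Their weights are
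$$m_0=\tfrac12,\qquad m_1=\dots=m_{2K-1}=1,\qquad m_{2K}=\tfrac23 .$$
Set
$$(Jz)_p=\frac1{m_p}\sum_{q:\,|q-p|=1}z_q .$$
The row sums of $J$ are $\kappa_p=2$ for $p<2K$ and $\kappa_{2K}=3/2$.

### 3.2 Local Averaging at Many Scales

For $2\le j\le2K$, let $\Pi_j$ replace each of $z_j,z_{j-2},z_{j-4},\dots$ by their $m$-weighted mean and leave the other entries unchanged. These projections commute, and they require no communication. Put
$$\rho=2\,\bar c^{\,1/(4K-2)},\qquad a_j=\tfrac18\rho^{3-2j},\qquad \mathcal A=\sum_{j=2}^{2K}a_j(I-\Pi_j).$$
Note that $\sum_ja_j\le1/12$.

The intuition is as follows. Slow errors oscillate with frequency about $1/c$, and averaging with strength $a$ damps them at a rate of about $\min\{a,1/(ac^2)\}$. One of our $2K-1$ strengths is always within a factor $O(\rho)$ of the ideal value $1/c$.

### 3.3 Algorithm

**Algorithm 1 (Ladder ADMM).** Set $\eta=1/8$ and $z^0=0$. For $t=1,2,\dots$, compute
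$$
\begin{aligned}
z_p^t&=\operatorname{Prox}_{\eta\kappa_p\Phi}\Big(\big((I-\mathcal A)z^{t-1}\big)_p-\eta\,U^\top(Jz^{t-1})_p\Big)&&(p\text{ even}),\\
z_q^t&=\big((I-\mathcal A)z^{t-1}\big)_q+\eta\,U\big(J(2z^t-z^{t-1})\big)_q&&(q\text{ odd}).
\end{aligned}\tag{3}
$$

The agents store their blocks of $U^\top z_q$ in place of $z_q$. The proximal steps separate over agents and over $f_i,g_i$. Since $U^\top U(u,v)=\frac14(u-v+Lu,\ v-u)$, each of the $K$ odd updates takes one broadcast.

Agent $i$ outputs its $u$-block of $z_0$ as $\mathsf x_i$, and the sum of its two blocks of $-U^\top z_1$ as $\mathsf s_i$. Thus (3) is a $K$-communication method. Its coefficients depend only on $K$ and $\bar c$.

## 4 Convergence Analysis

Let $\langle z,z'\rangle_m=\sum_pm_p\langle z_p,z'_p\rangle$. Define a symmetric matrix $H$ by
$$\|z\|_H^2=\langle z,(I-\mathcal A)z\rangle_m-2\eta\sum_{q\text{ odd}}\langle z_q,U(Jz)_q\rangle .$$
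Each $\Pi_j$ is orthogonal for $\langle\cdot,\cdot\rangle_m$, so $\frac15I\preceq H\preceq\frac54I$.

### 4.1 General Sublinear Convergence

**Theorem 1.** If $\Omega^*\ne\emptyset$, the iterates of Algorithm 1 converge to $z^\infty=(x^*,y^*,x^*,\dots,x^*)$ for some $(x^*,y^*)\in\Omega^*$, and
$$\|z^t-z^{t-1}\|_H^2\le\|z^0-z^\infty\|_H^2/t .$$

### 4.2 Linear Convergence under Metric Subregularity

**Theorem 2.** There is an absolute constant $C$ such that, for all $K\ge1$ and $1\le c\le\bar c$, the communication cost of Algorithm 1 on every $c$-regular instance is at most
$$(CK)^C\ \bar c^{\,1/(4K-2)}\ c .$$

### 4.3 Optimality

**Theorem 3.** There is an absolute constant $C$ such that, for all $K\ge1$ and $\bar c\ge32$, every $K$-communication method with overhead $R$ up to $\bar c$ satisfies
$$R\ \ge\ \frac{\bar c^{\,1/(4K-2)}}{CK^6\log^{3/2}\bar c}.$$
This holds already for linear programs in $\mathbb R^2$ with a unique KKT point, two agents, and $W=\frac12\mathbf 1\mathbf 1^\top$.

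On this network $W^2=W$. The bound is therefore unchanged if each message may be mixed any number of times free of charge.

**Corollary.** For each fixed $K$, $R_K(\bar c)=\bar c^{\,1/(4K-2)+o(1)}$ as $\bar c\to\infty$. Overhead polylogarithmic in $\bar c$ is attainable with $K=O(\log\bar c/\log\log\bar c)$, and it requires $K=\Omega(\log\bar c/\log\log\bar c)$.

The corollary follows by substitution in Theorems 2 and 3. The three theorems are proved in Appendices A, B and C.

## 5 Conclusion

For constant-coefficient methods on polyhedral solution sets with an unknown modulus, additional messages per iteration reduce the worst-case communication overhead polynomially. The optimal exponent is $1/(4K-2)$. Repeated mixing of a message does not change this exponent.

The lower bound does not apply to adaptive restarts or aperiodic coefficients. We have not bounded the transient phase, optimized the polynomial factor in $K$, or run experiments. Whether Theorem 2 holds for non-polyhedral solution sets remains open.

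# Appendix

## A Proof of Theorem 1

Rearranging (3) gives $H(z^{t-1}-z^t)\in\mathcal T(z^t)$, where for even $p$ and odd $q$
$$\mathcal T(z)_p=m_p\big[(\mathcal Az)_p+\eta\kappa_p\partial\Phi(z_p)+\eta U^\top(Jz)_p\big],\qquad \mathcal T(z)_q=(\mathcal Az)_q-\eta U(Jz)_q .\tag{4}$$
This is a subdifferential plus a skew linear map, so it is maximal monotone. For $(x^*,y^*)\in\Omega^*$, the ladder $(x^*,y^*,\dots,x^*)$ is a zero of $\mathcal T$.

Conversely, pairing any zero $z$ with such a ladder gives $\langle z,\mathcal Az\rangle_m=0$. So $z$ is constant on each parity class, and (4) reduces to the KKT system.

Thus (3) is a proximal point iteration in the metric $H$, and it converges to a zero [23]. Its step lengths are nonincreasing and their squares sum to at most $\|z^0-z^\infty\|_H^2$. This gives the bound. ∎

## B Proof of Theorem 2

In this appendix, $\lesssim$ and $O(\cdot)$ hide factors $(CK)^C$ with $C$ absolute.

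### B.1 Normalization

Subtract $z^\infty$ from the iterates, and replace $\Phi(x)$ by $\Phi(x^*+x)-\Phi(x^*)+\langle y^*,Ux\rangle$. This preserves (2) and (3). Now $z^t\to0$ and $\Phi\ge\Phi(0)=0$.

As a set of saddle points, $\Omega^*$ is a product $X^*\times Y^*$. Let $\mathcal K=\mathcal K_X\times\mathcal K_Y$ be its tangent cone at $0$. Since $\Omega^*$ is a polyhedron, there is a ball of radius $r_0$ about $0$ in which $\Omega^*$ coincides with $\mathcal K$ and (2) holds.

For $(x^\circ,y^\circ)\in\Omega^*$ define
$$\Gamma_1(x;y^\circ)=\Phi(x)+\langle y^\circ,Ux\rangle,\qquad \Gamma_2(h;x^\circ)=\Phi^*(h)-\langle h,x^\circ\rangle .$$
Both are nonnegative, because $-U^\top y^\circ\in\partial\Phi(0)$ and $\Phi(x^\circ)=0$. Both are convex in the first argument and affine in the second. Since $Ux^\circ=0$,
$$\Gamma_1(x;y^\circ)+\Gamma_2(h;x^\circ)=\langle h+U^\top y^\circ,\,x-x^\circ\rangle+\big[\Phi(x)+\Phi^*(h)-\langle h,x\rangle\big].\tag{5}$$
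The bracket is nonnegative and vanishes when $h\in\partial\Phi(x)$.

Let $\varepsilon\in(0,\frac12]$, $N=\lceil c/\varepsilon^2\rceil$ and $\delta=\varepsilon^4/\rho$. Let $k$ be the largest index in $\{2,\dots,2K\}$ with $\rho^{2k-4}\le N$. Using maximality if $k<2K$, and $c\le\bar c$ if $k=2K$, we get
$$\frac1{8\rho}\le a_kN\le\frac{\rho}{\varepsilon^2},\qquad N\sum_{j>k}a_j\le\frac14 .\tag{6}$$

Let $\mathcal P$ be the cone of ladders whose entries lie in $\mathcal K_X$ or $\mathcal K_Y$ and which are fixed by all $\Pi_j$ with $j\le k$. Put $D_t=\operatorname{dist}_H(z^t,\mathcal P)$.

**Lemma 1.** There is a choice $\varepsilon=(CK)^{-C}$ such that, for all large $t$, $D_{t+1}\le D_t$ and $D_{t+2N}^2\le(1-\delta)D_t^2$.

The outputs are a linear image of $(z_0,z_1)$, under a map that sends $\Omega^*$ into $\mathcal S$. So Lemma 1 gives $r\ge\delta/(4N)\ge\varepsilon^6/(8c\rho)$, which proves Theorem 2.

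### B.2 Proof of Lemma 1

Relabel a late time as $0$ and put $D=D_0$. We take this time so late that $D\le\varepsilon r_0$ and the points of norm $O(\|z^0\|)$ used below lie in the ball of radius $r_0$.

**Step 1: a comparison trajectory.** Let $\zeta^0$ be the $H$-projection of $z^0$ onto $\mathcal P$, and let $\zeta^t=(I-\mathcal A)^t\zeta^0$. Then $\zeta^t\in\mathcal P$, and its entries are convex combinations of the entries of $\zeta^0$ of the same parity.

For even $p$, put $w_p^t=(J\zeta^{t-1})_p/\kappa_p\in Y^*$. We have $U\zeta_p^t=0$ and $-U^\top w_p^t\in\partial\Phi(\zeta_p^t)$, so $\zeta^t$ obeys (3).

Let $h_p^t\in\partial\Phi(z_p^t)$ be the subgradient produced by the proximal step. Set
$$e^t=z^t-\zeta^t,\qquad \gamma_p^t=h_p^t+U^\top w_p^t,$$
$$\Psi_t(x^\circ,y^\circ)=\eta\sum_{p\text{ even}}m_p\kappa_p\big[\Gamma_1(z_p^t;y^\circ)+\Gamma_2(h_p^t;x^\circ)\big].$$
The solution $(\zeta_p^t,w_p^t)$ is the midpoint of the solutions $0$ and $2(\zeta_p^t,w_p^t)$. Hence (5) gives $2\langle\gamma_p^t,e_p^t\rangle\ge\Gamma_1(z_p^t;0)+\Gamma_2(h_p^t;0)$. Subtracting the inclusions (4) for the two trajectories and pairing with $e^t$ yields
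$$\|e^{t-1}\|_H^2-\|e^t\|_H^2\ \ge\ \|e^t-e^{t-1}\|_H^2+2\sum_ja_j\|(I-\Pi_j)e^t\|_m^2+\Psi_t(0).\tag{7}$$
In particular $D_t\le\|e^t\|_H\le D$. The starting time was arbitrary, so $D_t$ is nonincreasing.

From now on suppose, for a contradiction, that $D_{2N}^2>(1-\delta)D^2$. Then the right side of (7) sums to at most $\delta D^2$ over $1\le t\le2N$.

**Step 2: consequences of small dissipation.** Let $\mathcal I=\{N+1,\dots,2N\}$. A bar denotes the average over $\mathcal I$. Write $\langle a,b\rangle_N=\frac1N\sum_{t\in\mathcal I}\langle a^t,b^t\rangle$, with norm $\|\cdot\|_N$. By (6), (7) and the Cauchy–Schwarz inequality,
$$\|e^t-e^{t-1}\|_N\lesssim\varepsilon D,\qquad \|e_p-e_{p'}\|_N\lesssim\varepsilon D\quad(p,p'\le k\text{ of equal parity}),\tag{8}$$
$$\sum_{t=1}^{2N}\sum_{j\ge k}a_j\|(I-\Pi_j)e^t\|\lesssim\sqrt{a_kN\delta}\,D\le\varepsilon D.\tag{9}$$

For $p\ge k$, let $[z]_p=z_p$. For $p<k$, let $[z]_p$ be the $m$-weighted mean of the entries with index below $k$ and the parity of $p$. These means are unaffected by $\Pi_j$ for $j<k$. By (8),
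$$\|[e]_p-e_p\|_N+\|[Je]_p-(Je)_p\|_N\lesssim\varepsilon D.\tag{10}$$

For any even $p$ and odd $q$, define
$$x^t=\tfrac12[Je^t]_q,\quad y^t=\frac{[Je^{t-1}]_p}{\kappa_p},\quad \chi^t=[\gamma^t]_p,\quad \alpha^t=\frac{[e^t]_p}{\eta\kappa_p},\quad \beta^t=\frac{[e^t]_q}{2\eta}-Ux^t .$$
The vectors $x^t,y^t,\alpha^t,\beta^t$ are $O(D)$. By (3) and (9),
$$\alpha^{t-1}-\alpha^t=\chi^t+U^\top y^t+\mathrm{err}^t_1,\qquad \beta^t-\beta^{t-1}=Ux^t+\mathrm{err}^t_2,\tag{11}$$
where $\sum_{t\in\mathcal I}\|\mathrm{err}^t_i\|\lesssim\varepsilon D$. Together with (8), this gives
$$\|Ux\|_N\lesssim\varepsilon D,\qquad \bar r:=(\bar\chi+U^\top\bar y,\,-U\bar x)=O(D/N).\tag{12}$$

**Step 3: a common reference solution.** Define
$$\mu(z)=\Big(\sum_{p\text{ even}}m_pz_p,\ \sum_{q\text{ odd}}\big(z_q-\eta U(Jz)_q\big)\Big).$$
Summing (3) over each parity class shows that, for $\theta^\circ\in\Omega^*$,
$$\Psi_t(\theta^\circ)=\Psi_t(0)+\langle\theta^\circ,\mu(z^t)-\mu(z^{t-1})\rangle.\tag{13}$$
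Sum (13) over all times after $t$. Since $z^t\to0$, (7) gives $\langle\theta^\circ,\mu(z^t)\rangle\le D^2$. Letting $\theta^\circ$ range over the vectors of $\mathcal K$ of norm at most $r_0$, we obtain
$$\|\operatorname{Proj}_{\mathcal K}\mu(z^t)\|\le D^2/r_0\le\varepsilon D.\tag{14}$$

The solution $\sigma=(\sigma_X,\sigma_Y)=\mu(\zeta^t)$ does not depend on $t$. It equals $\mu(z^t)-\mu(e^t)$, so letting $t\to\infty$ gives $\|\sigma\|\lesssim D$. By (13),
$$\sum_{t\in\mathcal I}\Psi_t(\sigma)\lesssim\delta D^2+\|\sigma\|D.\tag{15}$$

Suppose that $x^\circ$ and $y^\circ$ are convex combinations of entries of $\zeta^0$. Since $m_p\ge\frac12$, the point $2\sigma-(x^\circ,y^\circ)$ is a solution. Therefore
$$\Gamma_1(\cdot;y^\circ)\le2\Gamma_1(\cdot;\sigma_Y),\qquad \Gamma_2(\cdot;x^\circ)\le2\Gamma_2(\cdot;\sigma_X).\tag{16}$$
Apply (5) and (16) to each $\langle\gamma_{p'}^s,e_{p''}^t\rangle$ and take convex combinations. This gives the one-sided bound
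$$\langle\chi^s,x^t\rangle\lesssim\Psi_s(\sigma)+\Psi_t(\sigma)\qquad(s,t\in\mathcal I).\tag{17}$$

**Step 4: the time average is close to $\mathcal P$.** Let $\hat z$ be the average over $t\in\mathcal I$ of the even entries of $z^t$ and the odd entries of $z^{t-1}$. Define $\hat\zeta$ and $\hat e$ in the same way. Then $\hat e=\bar e+O(D/N)$.

For $p,q$ as in Step 2, put
$$\hat\theta=(\hat x,\hat y)=\big(\tfrac12[J\hat z]_q,\ [J\hat z]_p/\kappa_p\big),\qquad \hat h=[\bar h]_p .$$
Then $\bar r=(\hat h+U^\top\hat y,-U\hat x)$. Use (5) with $(x^\circ,y^\circ)=\hat\theta-(\bar x,\bar y)$, followed by (16), convexity and (15). Since $\langle\bar\chi,\bar x\rangle=\langle\bar r,(\bar x,\bar y)\rangle=O(D^2/N)$, we get
$$\Phi(\hat x)+\Phi^*(\hat h)-\langle\hat h,\hat x\rangle\lesssim D^2/N.$$

Let $\theta'=(I+cT)^{-1}\hat\theta$ and $r'=(\hat\theta-\theta')/c\in T(\theta')$. Then $\|\theta'\|\le\|\hat\theta\|$, so (2) applies at $\theta'$. By the Fenchel–Young inequality and the last display, $-\langle r'-\bar r,\theta'-\hat\theta\rangle\lesssim D^2/N$. Thus
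$$\|\hat\theta-\theta'\|^2\lesssim\frac cN\big(D\|\hat\theta-\theta'\|+D^2\big).$$
By (2), $\operatorname{dist}(\hat\theta,\mathcal K)\le2\|\hat\theta-\theta'\|\lesssim\varepsilon D$.

Call a vector *near-conic* if it is within $O(\varepsilon D)$ of $\mathcal K_X$ or $\mathcal K_Y$, according to its type. By (10) and $\hat\zeta\in\mathcal P$, every entry of $J\hat z$ is near-conic.

Now consider $S=\big(\sum_{p\text{ even}}m_p\hat z_p,\ \sum_{q\text{ odd}}\hat z_q\big)$. Put $b_{2K-1}=\frac23$ and $b_{q-2}=1-b_q$. Then
$$S_X=\sum_{q\text{ odd}}b_q(J\hat z)_q+(\tfrac12-b_1)\hat z_0,\qquad S_Y=\tfrac12\sum_{p\text{ even}}m_p(J\hat z)_p .$$
By (8), $\hat z_0=\frac12(J\hat z)_1+O(\varepsilon D)$. So, up to $O(\varepsilon D)$, each component of $S$ is a combination of all the entries of $J\hat z$ of its type, with coefficients in $[\frac14,1]$. In particular $\operatorname{dist}(S,\mathcal K)\lesssim\varepsilon D$.

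By (12), $S=\mu(\bar z)+O(D/N)$. The function $\|\operatorname{Proj}_{\mathcal K}(\cdot)\|$ is convex, so (14) gives $\|\operatorname{Proj}_{\mathcal K}S\|\lesssim\varepsilon D$. Hence
$$\|S\|+\|\mu(\bar z)\|\lesssim\varepsilon D.\tag{18}$$
Solving these combinations for one term shows that every entry of $-J\hat z$ is near-conic too. Finally,
$$\hat z_0=\tfrac12(J\hat z)_1+O(\varepsilon D),\qquad \hat z_1=\tfrac12(J\hat z)_0,\qquad \hat z_{p+1}=(J\hat z)_p-\hat z_{p-1}\quad(0<p<2K).$$
So all $\pm\hat z_p$ are near-conic. With (8), this gives $\operatorname{dist}(\hat z,\mathcal P)\lesssim\varepsilon D$.

**Step 5: the mean error is small.** On $\mathcal P$, the projections $\Pi_j$ with $j\le k$ act trivially. On one parity class the others satisfy $\Pi_i\Pi_j=\Pi_{\max(i,j)}$. Thus $(I-\mathcal A)^t$ acts on that class as a convex combination of $I$ and the $\Pi_j$ with $j>k$.

For $N\le t\le2N$, (6) shows that the coefficient of $I$ lies in $[\frac12,1]$ and the coefficient of $\Pi_j$ lies in $[\frac12ta_j,\,ta_j]$. Consequently $\zeta^t-\frac14\hat\zeta\in\mathcal P$ for $t\in\mathcal I$.

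Let $\zeta'\in\mathcal P$ be nearest to $\hat z$, and put $\xi=\zeta'-\hat\zeta=\bar e+O(\varepsilon D)$. Then $\zeta^t+\xi/4\in\mathcal P$, so
$$(1-\delta)D^2\le\|e^t-\xi/4\|_H^2\le D^2-\tfrac12\langle e^t,\xi\rangle_H+\tfrac1{16}\|\xi\|_H^2 .$$
Averaging over $\mathcal I$ gives $\|\xi\|^2\lesssim\delta D^2+\varepsilon D\|\xi\|$. Since $\sigma=\mu(\bar z)-\mu(\bar e)$, (18) and (15) now yield
$$\|\bar e\|+\|\bar x\|+\|\bar y\|+\|\sigma\|\lesssim\varepsilon D,\qquad \sum_{t\in\mathcal I}\Psi_t(\sigma)\lesssim\varepsilon D^2.\tag{19}$$

**Step 6: a primal-dual balance.** Write $\langle\chi^s,x^t\rangle=\langle\chi^s+U^\top y^s,x^t\rangle-\langle y^s,Ux^t\rangle$ and telescope using (11). With all indices in $\mathcal I$, and up to errors $O(N\varepsilon D^2)$,
$$
\begin{aligned}
\sum_{s\le t}\langle\chi^s,x^t\rangle&=\sum_t\langle\alpha^N-\alpha^t,x^t\rangle-\sum_s\langle y^s,\beta^{2N}-\beta^{s-1}\rangle,\\
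\sum_{s>t}\langle\chi^s,x^t\rangle&=\sum_t\langle\alpha^t-\alpha^{2N},x^t\rangle-\sum_s\langle y^s,\beta^{s-1}-\beta^{N}\rangle .
\end{aligned}
$$
By (17) and (19), both left sides are at most $O(N\varepsilon D^2)$. By (19), the endpoint terms on the right are $O(N\varepsilon D^2)$. The remaining terms in the two lines are negatives of each other. Hence
$$\Big|\frac1N\sum_{t\in\mathcal I}\big(\langle\alpha^t,x^t\rangle-\langle y^t,\beta^{t-1}\rangle\big)\Big|\lesssim\varepsilon D^2.$$
Substitute the definitions and use (10) and (12). Shifting time by one step costs $O(D^2/N)$. We obtain, for every even $p$ and odd $q$,
$$\langle e_p,(Je)_q\rangle_N=\langle(Je)_p,e_q\rangle_N+O(\varepsilon D^2).\tag{20}$$

**Step 7: contradiction.** Put $e_{-1}=e_1$ and $e_{2K+1}=\frac12e_{2K-1}$. Then $(Je)_p=e_{p-1}+e_{p+1}$ for $0\le p\le 2K$. Let
$$E_p=\|e_p\|_N^2,\qquad F_p=E_p-\langle e_{p-1},e_{p+1}\rangle_N .$$
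For adjacent indices, (20) says that $F_{p+1}=F_p+O(\varepsilon D^2)$. By (8), $F_0+F_1=\langle e_0,e_0-e_2\rangle_N=O(\varepsilon D^2)$. Thus all $|F_p|$ are bounded by some $\Xi\lesssim\varepsilon D^2$.

We have $E_p-\frac12(E_{p-1}+E_{p+1})\le F_p$ and $E_{-1}=E_1$. Induction gives $E_p-E_{p+1}\le(2p+1)\Xi$ for $0\le p\le 2K$. Since $E_{2K+1}=E_{2K-1}/4$, it follows that $E_{2K-1}\lesssim\Xi$. Hence $E_p\lesssim\varepsilon D^2$ for every $p$.

On the other hand, $\sum_{p=0}^{2K}E_p\ge\frac45(1-\delta)D^2$. These bounds are incompatible when $\varepsilon=(CK)^{-C}$ and $C$ is large. ∎

## C Proof of Theorem 3

The notation of this appendix is independent of Appendix B.

### C.1 A Lemma on Polynomials

**Lemma 2.** Let $Q(z,\lambda)$ be a real polynomial that is monic in $z$ and has degree at most $K$ in $\lambda$. Assume that $(z-1)^2$ divides $Q(z,0)$. Let $R\ge1$ and $0<\lambda_0\le\frac14$. Suppose that, for each $\lambda\in[\lambda_0,1]$, all roots of $Q(\cdot,\lambda)$ satisfy $|z|\le e^{-\sqrt\lambda/R}$. Then, with $\ell=\log(R/\lambda_0)$ and an absolute constant $C$,
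$$\lambda_0^{-1/2}\le\big(CK^{11}\ell^3R^2\big)^{2K-1}.$$

We use three classical inequalities.

- *Markov.* A real polynomial of degree at most $K$ that is bounded by $1$ on $[0,\mu]$ has derivative bounded there by $2K^2/\mu$.
- *Bernstein.* A polynomial of degree at most $j$ that is bounded by $1$ on $[a,1]$ is bounded at $\lambda\in\mathbb C$ by $e^{jg(\lambda)}$. Here $g$ is the Green function of the interval, and $g(\lambda)\le2\sqrt{|\lambda-a|/(1-a)}$.
- *Borel–Carathéodory.* If $f$ is analytic on $|s|\le r$, $f(0)=0$ and $\operatorname{Re}f\le M$, then $|f(s)|\le2M|s|/(r-|s|)$ and $|f'(0)|\le2M/r$.

**Proof.** Put
$$h_\lambda(s)=\frac{Q(e^s,\lambda)}{Q(e^s,1)},\qquad \tau(\lambda)=\frac{h_\lambda'(0)}{h_\lambda(0)}.$$
We show that $\tau$ is a rational function of low degree that must follow $\lambda^{-1/2}$ over many scales.

**Step 1: upper bounds.** Fix $\lambda\in[\lambda_0,1]$. For $|z|>e^{-\sqrt\lambda/R}$, the polynomial $Q(z,\cdot)$ has no zero in $[\lambda,1]$. So
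$$\Lambda(z)=-\int_\lambda^1\frac{\partial_\lambda Q}{Q}(z,\mu)\,d\mu$$
is an analytic logarithm of $Q(z,\lambda)/Q(z,1)$, with $\Lambda(\infty)=0$. Each linear factor of $Q(z,\cdot)$ changes its argument by less than $\pi$ along the segment. Hence $|\operatorname{Im}\Lambda|<K\pi$, and Borel–Carathéodory gives
$$\sqrt\lambda\,|\tau(\lambda)|\le2\pi KR.\tag{21}$$

The Schwarz lemma applied to $\tanh(\Lambda/(4K))$ gives
$$|\Lambda(e^s)|\le2K\log\Big(1+\frac{2}{\operatorname{Re}s+\sqrt\lambda/R}\Big).$$
Thus $|h_\lambda(0)|\ge(1+2R/\sqrt{\lambda_0})^{-2K}$. Also $|h_\lambda(s)|\le(1+8R)^{2K}$ for $\lambda\in[\frac14,1]$ and $|s|\le\frac1{4R}$.

For fixed $s$, $h_\lambda(s)$ is a polynomial in $\lambda$ of degree at most $K$. Bernstein's inequality extends the last bound to $\lambda\in[0,1]$, with an extra factor $e^{2K}$. So, for some $M$ with $1\le M=O(K\ell)$,
$$|h_\lambda(s)/h_\lambda(0)|\le e^M\qquad\big(\lambda\in[\lambda_0,1],\ |s|\le\tfrac1{4R}\big).\tag{22}$$

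**Step 2: a root close to 1.** The companion matrix of $Q(\cdot,\lambda)$ has entries of degree at most $K$ in $\lambda$. Its spectral radius is below $1$ on $[\lambda_0,1]$, so its powers are uniformly bounded there. Apply Bernstein's inequality to the entries of these powers and use Gelfand's formula. For all complex $z,\lambda$, we get
$$Q(z,\lambda)=0\ \Longrightarrow\ \log|z|\le3K\sqrt{|\lambda-\lambda_0|}.\tag{23}$$

Set
$$\Theta=12K^{3/2}(1+8M),\qquad B=8K^2\Theta^2,\qquad \omega=\frac1{16MBR^2}.$$
Let $4K^2\lambda_0\le\mu\le\omega^2$. We claim that, for some $\lambda\in[\mu/(4K^2),\mu]$, the function $h_\lambda$ has a zero with $|s|\le\Theta\sqrt\mu$. Note that $\Theta\sqrt\mu\le\frac1{8R}$.

Let $\lambda'=\mu/(4K^2)$, and let $\lambda''$ maximize $|Q(1,\cdot)|$ on $[0,\mu]$. Since $Q(1,0)=0$, Markov's inequality gives $\lambda''\ge\lambda'$ and $|h_{\lambda'}(0)/h_{\lambda''}(0)|\le\frac12$.

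Let $s_1=12K^{3/2}\sqrt\mu$. By (23), every root of $Q(e^{s_1},\cdot)$ is at distance at least $15K\mu$ from $\lambda''$. Therefore
$$|h_{\lambda'}(s_1)/h_{\lambda''}(s_1)|\ge\big(1-\tfrac1{15K}\big)^K\ge\tfrac{14}{15}.$$
Suppose that neither function has a zero in $|s|\le\Theta\sqrt\mu=(1+8M)s_1$. By (22) and Borel–Carathéodory, the logarithm of each changes by at most $\frac14$ between $0$ and $s_1$. The last ratio is then at most $\frac12e^{1/2}<\frac{14}{15}$. This contradiction proves the claim.

**Step 3: a lower bound, by Landau's argument.** Take this $\lambda$. Divide $h_\lambda$ by $\prod_j(1-s/\zeta_j)$, where the $\zeta_j$ are its zeros in $|s|\le\frac1{8R}$. The quotient has no zero in that disc, and it still satisfies (22) by the maximum principle. Borel–Carathéodory gives
$$\Big|\tau(\lambda)+\sum_j\frac1{\zeta_j}\Big|\le16MR .$$
All zeros have real part at most $-\sqrt\lambda/R$, so every $-\operatorname{Re}(1/\zeta_j)$ is positive. The zero from Step 2 contributes at least $\sqrt\lambda/(R\Theta^2\mu)\ge2/(BR\sqrt\lambda)$. Since $\sqrt\lambda\le\omega$,
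$$\sqrt\lambda\,\tau(\lambda)\ge\frac1{BR}\qquad\text{for some }\lambda\in[\mu/(4K^2),\mu].\tag{24}$$

**Step 4: counting scales.** Note that $B=O(K^7\ell^2)$. If $\omega^2<4K^2\lambda_0$, the lemma follows at once. Otherwise $\tau\not\equiv0$ by (24).

The double root makes both $Q(1,\lambda)$ and $\partial_zQ(1,\lambda)$ divisible by $\lambda$. So $\tau$ is a ratio of polynomials of degree at most $K-1$. Also $\tau(1)=0$. Hence $K\ge2$, and $\tau$ has at most $2K-3$ further zeros and poles. Their moduli cut $[\lambda_0,\omega^2]$ into at most $2K-2$ intervals.

Let $[\alpha,\beta]$ be one of these intervals, and assume first that $\beta/\alpha\ge256K^6$. On $[4K\alpha,\beta/(4K)]$, the modulus of each linear factor of $\tau$ equals either $\lambda$ or a constant, up to a factor $1\pm\frac1{4K}$. So on this subinterval $\sqrt\lambda\,|\tau(\lambda)|$ is within a factor $2$ of $A\lambda^{j+1/2}$, for some $A>0$ and some integer $j$.

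By (24), this subinterval contains points $\lambda_-\le16K^3\alpha$ and $\lambda_+\ge\beta/(16K^3)$ at which $\sqrt\lambda\,\tau(\lambda)\ge1/(BR)$. Since $|j+\frac12|\ge\frac12$, comparison with (21) gives $\sqrt{\lambda_+/\lambda_-}\le8\pi KBR^2$. Hence
$$\sqrt{\beta/\alpha}\le128\pi K^4BR^2 .$$
This also holds trivially if $\beta/\alpha<256K^6$. Multiplying over the intervals,
$$\lambda_0^{-1/2}\le16MBR^2\,\big(128\pi K^4BR^2\big)^{2K-2},$$
which proves the lemma. ∎

### C.2 The Hard Instances

Let $n=d=2$, $W=\frac12\mathbf1\mathbf1^\top$ and $g_1=g_2=0$. For $\lambda\in(0,1]$, let $\vartheta=\arcsin(\sqrt\lambda/2)$, and put $\mathbf t=(\cos\vartheta,\sin\vartheta)$ and $\mathbf n=(-\sin\vartheta,\cos\vartheta)$. We use the coordinates
$$\xi=\xi_{(1)}\mathbf t-\xi_{(2)}\tan\vartheta\,\mathbf n .$$
For real data $(b,a)$, let $f_1(\xi)=a\,\xi_{(1)}$ on the line $\xi_{(2)}=b$, and $f_1=+\infty$ elsewhere. Let $f_2$ be the mirror image of $f_1$ in the horizontal axis.

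**Regularity.** The two lines cross, so there is exactly one KKT point. Let $(u,v,y',y'')$ be a deviation from it with KKT residual $\varrho$. Here $y'$ and $y''$ are the multipliers of the two blocks of $U$, and $y_2''=-y_1''$. Let $\mathbf t_1,\mathbf t_2$ be the directions of the two lines. The components of $T$ give
$$\|y'\|\le2\varrho,\quad\|u-v\|\le2\varrho,\quad\|u_1-u_2\|\le4\varrho,\quad\big\|(\langle\mathbf t_i,y_i''\rangle)_{i=1,2}\big\|\le4\sqrt2\varrho .$$
Each $u_i$ is parallel to $\mathbf t_i$, and the least singular value of $[\mathbf t_1,\mathbf t_2]$ is $\sqrt2\sin\vartheta$. So $\|u\|\le2\sqrt2\varrho/\sin\vartheta$ and $\|y''\|\le4\sqrt2\varrho/\sin\vartheta$. The whole deviation is at most $8\varrho/\sin\vartheta$. Thus the instance is $(16/\sqrt\lambda)$-regular.

**Dynamics.** By symmetry, every vector stored by agent 2 is the mirror image of the corresponding vector of agent 1. In agent 1's coordinates, a proximal step on $f_1$ is
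$$\xi\mapsto(\xi_{(1)}-\eta a,\ b).$$
A communication projects onto the horizontal axis. It therefore sets both coordinates to
$$\xi_{(1)}+\tfrac\lambda4\,(\xi_{(2)}-\xi_{(1)}).$$

Collect the $K$ scalars $\frac\lambda4(\xi_{(2)}-\xi_{(1)})$ of one iteration in a vector $w$. The state $X$ of agent 1 then evolves by
$$X^+=A_0X+A_1w+A_2(b,a)^\top,\qquad w=\lambda\big(C_0X+C_1w+C_2(b,a)^\top\big).$$
The matrices are constant, and $C_1$ is strictly lower triangular. Eliminating $w$ gives an affine iteration whose coefficients are polynomial in $\lambda$. Its characteristic polynomial is
$$P(z,\lambda)=\det\begin{pmatrix}zI-A_0&-A_1\\-\lambda C_0&I-\lambda C_1\end{pmatrix}.$$
This is monic in $z$ and has degree at most $K$ in $\lambda$.

### C.3 Reduction to Lemma 2

Suppose that the method has overhead $R_0\le\bar c$ on these instances; for larger overheads there is nothing to prove. Put $R=16R_0$ and $\lambda_0=(16/\bar c)^2$. For $\lambda\in[\lambda_0,1]$, the rate is at least $\sqrt\lambda/R$.

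From agent 1's outputs form $o^t=(\mathsf x^t_{(1)},\frac\lambda4\mathsf s^t_{(2)})^\top$. At the solution, $\mathsf x$ is horizontal, $\mathsf s$ is vertical, and $\mathsf s_{(1)}=a$. Hence
$$o^t\to E(\lambda)(b,a)^\top,\qquad E(\lambda)=\operatorname{diag}\big(1,\ \tfrac\lambda4-1\big).$$
Define the $2\times2$ transfer matrix $G$ and the determinant $\Delta$ by
$$G(z,\lambda)(b,a)^\top=\sum_{t\ge1}(o^t-o^{t-1})z^{-t},\qquad \Delta=\det(G-E).$$
These are rational functions of $(z,\lambda)$. They have three properties.

1. $P\Delta$ is a polynomial. Indeed, $G=C(zI-A)^{-1}B'$ for matrices polynomial in $\lambda$, with $\det(zI-A)=P$. By the Schur complement formula, $P\Delta=\det\left(\begin{smallmatrix}zI-A&B'\\C&E\end{smallmatrix}\right)$.
2. For $\lambda\in[\lambda_0,1]$, $G$ has no pole in $|z|>e^{-\sqrt\lambda/R}$, and $G(1,\lambda)=E(\lambda)$. So $\Delta$ has no pole there and vanishes at least twice at $z=1$.
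3. At $\lambda=0$, the first coordinates do not depend on $b$, and the second row of $G$ is zero. So $\Delta(z,0)=-1$.

Write $\Delta=N/Q$ with $N,Q$ coprime polynomials in $(z,\lambda)$. By property 1, $Q$ divides $P$. So $Q$ has degree at most $K$ in $\lambda$ and can be taken monic in $z$.

For all but finitely many $\lambda$, the polynomials $N(\cdot,\lambda)$ and $Q(\cdot,\lambda)$ are coprime. Property 2 and continuity of roots then give the root bound of Lemma 2 on all of $[\lambda_0,1]$.

Property 2 also gives $N(1,\lambda)=\partial_zN(1,\lambda)=0$ on an interval, and hence identically. By property 3, $Q(z,0)=-N(z,0)$. Thus $(z-1)^2$ divides $Q(z,0)$.

Lemma 2 now applies with $\ell=O(\log\bar c)$, and gives
$$\bar c/16\le\big(CK^{11}R_0^2\log^3\bar c\big)^{2K-1}.$$
Taking the $(4K-2)$-th root proves Theorem 3. ∎
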